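# Obstructions to the aufbau step in restricted open-shell Hartree-Fock calculations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of SCF algorithms rests on two facts: the linearized energy is minimized by diagonalizing the Fock matrix (the *aufbau* step), and the convex hull of the density matrices is described by a matrix inequality. This paper shows that both fail in the restricted open-shell (ROHF) model. Consider $n$ orbitals, of which $N_d\ge1$ are doubly occupied, $N_s\ge1$ singly occupied and $N_v\ge1$ virtual. For any fixed non-scalar exchange matrix and almost every core hamiltonian, no finite sequence of arithmetic operations and diagonalizations of order less than $n!/(N_d!\,N_s!\,N_v!)$ performs the *aufbau* step exactly. For general Fock matrices, the step is NP-hard at exponentially small relative accuracy when $N_s=1$, and at a fixed accuracy per orbital when $N_s$ is unrestricted. Finally, for $N_d\ge25$ and $N_v\ge29$, the convex hull of the ROHF density matrices has no semidefinite representation of any size.

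## 1 Introduction

Self-Consistent Field (SCF) algorithms for the Hartree-Fock (HF) problem repeat one elementary step: a Fock matrix is diagonalized and its lowest levels are filled. The analysis of Cancès [9] and of Cancès and Le Bris [10] starts from the observation that this *aufbau* step minimizes the linearized energy over all density matrices. This gives the Lyapunov functionals of the Roothaan and level-shifting algorithms (see also Levitt [17]). It also makes the Optimal Damping Algorithm (ODA) a steepest descent method on the convex set obtained by relaxing $D^2=D$ into $D^2\le D$.

The situation is less clear in the Restricted Open-shell Hartree-Fock (ROHF) model, which describes radicals and other high-spin systems. It has two Fock matrices but a single set of orbitals. Since Roothaan [22], the usual practice is to assemble blocks of the two matrices into an effective Fock matrix, whose diagonal blocks are a matter of convention. Many conventions have been proposed [14, 21], and direct minimization methods have been developed as an alternative [26]. A remark in [9, section 2] indicates that the convergence theory carries over to ROHF. For this, the *aufbau* step has to be understood as the minimization of the linearized energy. That point of view is taken by Benda, Cancès, Giner and Vidal [5], who use it to define a parameter-free iteration and an open-shell ODA.

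One may then ask whether some effective Fock matrix, not yet found, performs this minimization, or at least whether the minimization can be done efficiently. One may also ask which constraints replace $D^2\le D$. We obtain three negative answers, for real as well as complex orbitals.

Section 4 contains an analogue of the Abel-Ruffini theorem. Suppose that the three shells are nonempty and that the exchange matrix of the open shell is not a multiple of the identity. Then, for almost every core hamiltonian, a finite procedure which performs the step exactly by arithmetic operations and diagonalizations must diagonalize a matrix whose order is at least the number of orbital configurations. If either hypothesis is dropped, one diagonalization of order $n$ suffices.

Section 5 deals with approximate solutions. We show that any quadratic minimization problem over complex density matrices, including the nonlinear HF problem, reduces to a single linear ROHF step. For general Fock matrices, the step is NP-hard at high accuracy with one unpaired electron. With an unrestricted number of unpaired electrons it is NP-hard at a fixed accuracy per orbital.

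Section 6 proves that, beyond an explicit size, no finite system of linear matrix inequalities describes the relaxed ROHF set, even with auxiliary variables.

The linear problem studied here is a special case of the optimization of sums of heterogeneous quadratic forms [8]. A semidefinite relaxation, with sufficient conditions for its exactness, is given in [13]. Related convex hulls occur in the simulation of quantum measurements by projective ones, where semidefinite descriptions are known in dimensions two and three [20]. NP-hardness is known for the nonlinear HF problem [24], and for general quadratic or linearly constrained problems on Grassmann, Stiefel and flag manifolds [15, 16, 25]. These results do not cover a linear function of two projectors with no further constraint.

Several of our tools are borrowed. Galois groups were used to rule out exact algorithms in [2, 3]. The use of property (T) in section 5 follows the construction of dimension expanders [18]. The obstruction by sums of squares in section 6 is due to Scheiderer [23], and we apply it in the manner of Fawzi [12].

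Our theorems concern the elementary step and the relaxed set. They do not prevent a particular ROHF iteration from converging, and the hard instances of section 5 are not claimed to come from actual molecules.

Section 2 presents the model, and section 3 collects some general remarks.

## 2 A brief presentation of the ROHF model

We work in an orthonormal basis of $n$ spatial orbitals, with coefficients in $\mathbb K=\mathbb R$ or $\mathbb C$. Let $\mathcal V$ be the real vector space of hermitian $n\times n$ matrices over $\mathbb K$. We write $\|\cdot\|$ for the Hilbert-Schmidt norm and $\|\cdot\|_{op}$ for the operator norm.

Let $N_d+N_s+N_v=n$. An ROHF state is an element of
$$\mathcal P=\{(P_d,P_s)\in\mathcal V^2,\quad P_\alpha^2=P_\alpha,\quad \mathrm{Tr}\,P_\alpha=N_\alpha\ \ (\alpha=d,s),\quad P_dP_s=0\}.$$
We set $P_v=1-P_d-P_s$. The spin-up, spin-down and total density matrices are $D_\uparrow=P_d+P_s$, $D_\downarrow=P_d$ and $D=D_\uparrow+D_\downarrow$. The energy is
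$$E=\mathrm{Tr}(hD)+\tfrac12\mathrm{Tr}(\mathcal J(D)D)-\tfrac12\mathrm{Tr}(\mathcal K(D_\uparrow)D_\uparrow)-\tfrac12\mathrm{Tr}(\mathcal K(D_\downarrow)D_\downarrow),$$
where $h$ is the core hamiltonian and $\mathcal J$, $\mathcal K$ are the Coulomb and exchange maps.

At the current iterate, the two spin Fock matrices are $F$ and $F+K$, with
$$F=h+\mathcal J(D^{cur})-\mathcal K(D^{cur}_\uparrow),\qquad K=\mathcal K(P_s^{cur})\ge0.$$
Minimizing the linearized energy is therefore the *aufbau problem*
$$\inf\{\ell_F(P_d,P_s),\ (P_d,P_s)\in\mathcal P\},\qquad \ell_F(P_d,P_s)=\mathrm{Tr}((2F+K)P_d)+\mathrm{Tr}(FP_s).\tag{1}$$

We can write $\ell_F=\sum_\alpha \mathrm{Tr}(C_\alpha P_\alpha)$ with $C_d=2F+K$, $C_s=F$ and $C_v=0$. For $\alpha\ne\beta$,
$$C_\alpha-C_\beta=(\nu_\alpha-\nu_\beta)(F+\theta_{\alpha\beta}K),$$
where $(\nu_d,\nu_s,\nu_v)=(2,1,0)$ and the symmetric coefficients $\theta_{\alpha\beta}$ are
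$$\theta_{sv}=0,\qquad\theta_{dv}=\tfrac12,\qquad\theta_{ds}=1.$$

**Lemma 1.** *A state is a critical point of (1) if and only if*
$$P_\alpha(F+\theta_{\alpha\beta}K)P_\beta=0\qquad\text{for all }\alpha\neq\beta.\tag{2}$$

*Proof.* The set $\mathcal P$ is an orbit of $SO(n)$ or $U(n)$. The derivative of $\ell_F$ along an element $\xi$ of the Lie algebra is $\mathrm{Tr}(\xi\sum_\gamma[P_\gamma,C_\gamma])$. The matrix $\sum_\gamma[P_\gamma,C_\gamma]$ belongs to this Lie algebra, and its $(\alpha,\beta)$ block is $P_\alpha(C_\alpha-C_\beta)P_\beta$. ♢

## 3 General remarks on the aufbau problem

Problem (1) is solved by one diagonalization in two situations.

- If one of the shells is empty, then up to a constant $\ell_F$ is a linear function of a single projector, and the usual *aufbau* rule applies.
- If $K$ is a multiple of the identity, then $\ell_F=\mathrm{Tr}(FD_\uparrow)+\mathrm{Tr}(FD_\downarrow)+\text{const}$. Both terms are minimized by filling the levels of $F$ in increasing order.

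From now on we assume $N_d,N_s,N_v\ge1$. A *configuration* is a word $\sigma\in\{d,s,v\}^n$ in which each letter $\alpha$ occurs $N_\alpha$ times. The number of configurations is
$$M=\frac{n!}{N_d!\,N_s!\,N_v!}\ge6 .$$

We next specify what can be computed by diagonalizations. Fix the two-electron integrals and the current iterate, so that $K$ and $F-h$ are fixed. Let $\Bbbk$ be any countable subfield of $\mathbb C$ containing these data and all the constants which an algorithm may use. Enlarging it, we take $\Bbbk$ algebraically closed and stable under conjugation.

**Definition.** For $q\ge2$, let $\Omega_q(F)$ be the smallest subfield of $\mathbb C$ which contains $\Bbbk$ and the entries of $F$, and over which every polynomial of degree at most $q$ splits.

This field is stable under conjugation. A hermitian matrix of order at most $q$ with entries in $\Omega_q(F)$ has its eigenvalues, its spectral projectors and an orthonormal eigenbasis defined over $\Omega_q(F)$. Hence $\Omega_q(F)$ contains every number produced by finitely many arithmetic operations, square roots, comparisons and diagonalizations of order at most $q$. Here bases of degenerate eigenspaces are understood to be chosen by linear algebra.

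For example, the usual effective Fock matrices are polynomials in $F$, $K$ and the projectors. Any finite number of iterations with them, with or without level shifts or DIIS extrapolation, stays within $\Omega_n(F)$.

## 4 Diagonalization: why it cannot succeed

**Theorem 1.** *Assume that $N_d,N_s,N_v\ge1$ and that $K$ is not a multiple of the identity. Then for almost every $F\in\mathcal V$, or equivalently for almost every core hamiltonian, no critical value of (1) belongs to $\Omega_{M-1}(F)$.*

*In particular, for such $F$, neither a minimizer nor any other critical point of (1) can be computed exactly by finitely many arithmetic operations and diagonalizations of order less than $M$.*

For $n=28$, $N_d=7$ and $N_s=2$, the sizes of triplet oxygen in a small basis, $M$ is about $2.5\times10^8$.

The mechanism is the following. Two eigenvalues of a matrix are exchanged when the matrix describes a complex loop around a point where they meet. For a closed shell, such loops only permute the $n$ orbitals. In (2), each pair of shells has its own matrix $F+\theta_{\alpha\beta}K$. A loop can then exchange two orbitals on the condition that they belong to two prescribed shells, and these conditional exchanges generate a much larger group.

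For letters $\alpha\ne\beta$ and positions $i\neq j$, let $t_{ij}^{\alpha\beta}$ be the following permutation of $\{d,s,v\}^n$. It exchanges the letters $\sigma_i$ and $\sigma_j$ if $\{\sigma_i,\sigma_j\}=\{\alpha,\beta\}$, and it fixes $\sigma$ otherwise.

**Lemma 2.** *The permutations $t^{\alpha\beta}_{ij}$ generate, on the set of the $M$ configurations, a group containing the alternating group $\mathfrak A_M$.*

We now complexify the problem. The space $\mathcal V_{\mathbb C}$ consists of the complex symmetric matrices if $\mathbb K=\mathbb R$, and of all complex matrices if $\mathbb K=\mathbb C$. Let $\mathcal P_{\mathbb C}\supset\mathcal P$ be the orbit of a state under conjugation by $G=SO(n,\mathbb C)$ or $GL(n,\mathbb C)$ respectively. Lemma 1 holds on $\mathcal P_{\mathbb C}$, with the same proof.

Choose a basis in which $K=\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$. A configuration $\sigma$ defines a state $x_\sigma$, in which the $i$-th basis vector belongs to the shell $\sigma_i$. If $F=\mathrm{Diag}(f_1,\dots,f_n)$, every $x_\sigma$ is critical. The second order term of $\ell_F(e^\xi x_\sigma e^{-\xi})$ is
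$$\sum_{i<j,\ \sigma_i\ne\sigma_j}(\nu_{\sigma_i}-\nu_{\sigma_j})\big(f_i-f_j+\theta_{\sigma_i\sigma_j}(\kappa_i-\kappa_j)\big)\,\xi_{ij}\xi_{ji}.\tag{3}$$

Let $\mathcal O$ be the set of complex diagonal matrices such that $f_i-f_j+\theta(\kappa_i-\kappa_j)\ne0$ for all $i\neq j$ and $\theta\in\{0,\frac12,1\}$. It is the complement of finitely many complex hyperplanes, so it is connected. On $\mathcal O$ all the $x_\sigma$ are nondegenerate.

Fix $F^0\in\mathcal O$. By the implicit function theorem, $x_\sigma$ extends to a critical point depending holomorphically on $F\in\mathcal V_{\mathbb C}$ near $F^0$. Let $e_\sigma$ be the germ of its critical value. These $M$ germs are distinct, since $\partial e_\sigma/\partial f_i=\nu_{\sigma_i}$ at $F^0$.

**Lemma 3.** *If $K$ is not a multiple of the identity, then for each $t=t^{\alpha\beta}_{ij}$ there is a loop in $\mathcal V_{\mathbb C}$, based at $F^0$, along which every germ $e_\sigma$ continues analytically into $e_{t(\sigma)}$.*

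The two lemmas are proved at the end of this section.

*Proof of Theorem 1.* We first show that all critical values satisfy one irreducible equation. Let
$$\mathcal I=\{(F,x)\in\mathcal V_{\mathbb C}\times\mathcal P_{\mathbb C},\quad x\text{ is a critical point of }\ell_F\}.$$
For a given $x$, equations (2) prescribe the off-diagonal blocks of $F$ and leave its diagonal blocks free. Thus $\mathcal I$ is the image of the product of $G$ and a vector space by a regular map defined over $\Bbbk$, and it is irreducible. The number of prescribed coordinates is $\dim\mathcal P_{\mathbb C}$, so $\dim\mathcal I=\dim\mathcal V_{\mathbb C}$.

The Zariski closure of $\{(F,\ell_F(x)),\ (F,x)\in\mathcal I\}$ is therefore irreducible, defined over $\Bbbk$, and of dimension at most $\dim\mathcal V_{\mathbb C}$. It contains the graphs of the $e_\sigma$. Hence it is a hypersurface
$$\Phi(F,e)=0,$$
where $\Phi$ is an irreducible polynomial with coefficients in $\Bbbk$, of positive degree in $e$.

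Let $\mathcal G$ be the Galois group of $\Phi$ over the field $\Bbbk(\mathcal V)$ of rational functions of $F$. It contains the Galois group of $\Phi$ over $\mathbb C(\mathcal V)$. Analytic continuation preserves algebraic relations. Each loop of Lemma 3 thus defines an automorphism, over $\mathbb C(\mathcal V)$, of the field generated by the roots $e_\sigma$. This automorphism extends to the splitting field of $\Phi$. By Lemma 2, $\mathfrak A_M$ is a *section* of $\mathcal G$, that is, a quotient of a subgroup.

Since $\Bbbk$ is countable, the real coordinates of almost every $F\in\mathcal V$ are algebraically independent over $\Bbbk$. Fix such an $F$. The field $L_0$ which they generate over $\Bbbk$ is isomorphic to $\Bbbk(\mathcal V)$. Hence $\Phi(F,\cdot)$ is irreducible over $L_0$, with Galois group $\mathcal G$.

Suppose that one of its roots lies in $\Omega_q(F)$. The field $\Omega_q(F)$ is invariant under all automorphisms of the algebraic closure of $L_0$ over $L_0$, so it contains all the roots. They then lie in the last field of a finite tower $L_0\subset L_1\subset\dots\subset L_p$, where $L_{j+1}$ is the splitting field over $L_j$ of a polynomial of degree at most $q$.

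Let $\mathcal G_j$ be the Galois group of $\Phi(F,\cdot)$ over $L_j$. Then $\mathcal G_0=\mathcal G$, $\mathcal G_p$ is trivial, and $\mathcal G_{j+1}$ is a normal subgroup of $\mathcal G_j$ of index at most $q!$. A simple section of a group is a section either of a given normal subgroup or of the corresponding quotient. The simple group $\mathfrak A_M$ is therefore a section of some $\mathcal G_j/\mathcal G_{j+1}$. This gives $M!/2\le q!$, hence $q\ge M$.

Finally, a critical point with entries in $\Omega_q(F)$ has its critical value in $\Omega_q(F)$, which proves the last assertion. ♢

**Remark.** A level shift replaces $C_\alpha$ by $C_\alpha-b_\alpha P_\alpha^{cur}$. This changes $F$ and $K$ by fixed matrices. Theorem 1 applies to the shifted problem, however large the shifts, provided the new $K$ is not scalar. ♢

*Proof of Lemma 2.* Let $\Gamma_n$ be the group generated by the $t_{ij}^{\alpha\beta}$ on all words of length $n$. It preserves the *type* of a word, that is, the number of occurrences of each letter. Call a type *full* if all three letters occur. We prove by induction on $n\ge3$ that $\Gamma_n$ contains every even permutation of the words of a given full type, extended by the identity on all other words.

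For $n=3$, the generators act on the six words of full type as transpositions which connect these words. Hence $\Gamma_3$ induces the whole symmetric group on them. On any other type, at least one of $t_{12}^{ds}$ and $t_{13}^{dv}$ acts trivially, and so does their commutator. On the full type, these two generators are the transpositions $(dsv\ \ sdv)$ and $(dsv\ \ vsd)$, whose commutator is a 3-cycle. Its conjugates give the claim.

Let $n\ge4$. Let $\sigma$ be a word of full type, and let $\sigma'$ be obtained from $\sigma$ by exchanging two different letters. Add to the two exchanged positions a third one carrying the third letter, and choose any fourth position $k$. Name the first three positions $i,j,l$ in such a way that $\sigma_l=\sigma_k$.

Let $\pi_0$ and $\pi_1$ be the orderings of $d,s,v$ read at the positions $(i,j,l)$ in $\sigma$ and $\sigma'$. Choose three more orderings $\pi_2,\pi_3,\pi_4$, so that all five are distinct. We apply the induction hypothesis to the positions other than $k$, and then to the positions other than $l$. This gives two elements $c,c'\in\Gamma_n$ which move only words agreeing with $\sigma$ outside $\{i,j,k,l\}$. On such words,

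- $c$ performs the cycle $(\pi_0\ \pi_1\ \pi_2)$ at the positions $(i,j,l)$, whatever the letter at $k$;
- $c'$ performs the cycle $(\pi_0\ \pi_3\ \pi_4)$ at the positions $(i,j,k)$, whatever the letter at $l$.

An ordering is determined by its first two letters. Therefore $\sigma$ is the only word moved by both $c$ and $c'$. Their commutator is then a 3-cycle on $\sigma$, $c(\sigma)=\sigma'$ and $c'(\sigma)$.

Any two words of the same type are joined by a sequence of exchanges. The supports of these 3-cycles thus connect all the words of the type, and such a family of 3-cycles generates the alternating group. ♢

*Proof of Lemma 3.* If a critical point moves continuously along a path of matrices and remains nondegenerate, it provides the analytic continuation of its critical value. Along paths in $\mathcal O$ the points $x_\sigma$ do not move. We may therefore choose the base point freely in $\mathcal O$ for each loop.

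Consider the positions $1,2$ and set $\kappa=\kappa_1-\kappa_2$. Let $z$ describe a loop in $\mathbb C\setminus\{0,-\kappa/2,-\kappa\}$ based at $z_0$. With $\Lambda$ a large number, define
$$F(z)=\begin{pmatrix}\frac{z+z_0}2&\frac{z-z_0}{4\mathrm i}\\[2pt] \frac{z-z_0}{4\mathrm i}&0\end{pmatrix}\oplus\Lambda\,\mathrm{Diag}(3,4,\dots,n).$$
Then $F(z_0)\in\mathcal O$. The discriminant of the upper $2\times2$ block of $F(z)+\theta K$ is
$$(z+\theta\kappa)(z_0+\theta\kappa),\tag{4}$$
which does not vanish for $\theta\in\{0,\frac12,1\}$.

If $\sigma_1=\sigma_2$, put $x_\sigma(z)=x_\sigma$. If $\sigma_1=\alpha\ne\sigma_2=\beta$, modify $x_\sigma$ in the plane of the first two basis vectors only. There, take for $P_\alpha$ and $P_\beta$ the two spectral projectors of the upper block of $F(z)+\theta_{\alpha\beta}K$, followed continuously from $z_0$. By (2), $x_\sigma(z)$ is a critical point of $\ell_{F(z)}$.

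Its Hessian has the form $\Lambda H_1+H_0$, with $H_0$ and $H_1$ independent of $\Lambda$. Use a basis adapted to $x_\sigma(z)$. Formula (3), applied to $\mathrm{Diag}(0,0,3,\dots,n)$ with $K=0$, shows that the kernel of $H_1$ consists of the rotations within the plane. This kernel is trivial if $\sigma_1=\sigma_2$. Otherwise $H_0$ is nondegenerate on it, since the block has two distinct eigenvalues. Thus $\Lambda H_1+H_0$ is nondegenerate for large $\Lambda$. By compactness, one value of $\Lambda$ works along the whole loop and for all $\sigma$.

By (4), the two spectral projectors are exchanged exactly when $z$ winds an odd number of times around $-\theta_{\alpha\beta}\kappa$. A loop winding once around all the excluded points exchanges $\sigma_1$ and $\sigma_2$ in every configuration. If $\kappa\ne0$, the three points are distinct, and a loop around $-\theta_{\alpha\beta}\kappa$ alone realizes $t_{12}^{\alpha\beta}$.

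The same construction applies to any pair of positions. We thus realize all the permutations of the positions. We also realize the three $t_{ij}^{\alpha\beta}$ for a pair with $\kappa_i\neq\kappa_j$, which exists by hypothesis. Conjugating the latter by the former gives all the $t^{\alpha\beta}_{ij}$. ♢

## 5 Approximate solutions

Theorem 1 leaves open the possibility of solving (1) quickly by an inner iteration. The next result excludes this in the worst case, unless P = NP. The occupation numbers are part of the input.

**Theorem 2.** *For $\mathbb K=\mathbb R$ and for $\mathbb K=\mathbb C$, the following hold.*

1. *For $N_s=1$, and for matrices $F$ and $K\ge0$ with integer entries written in binary, it is NP-hard to compute the minimum of (1) with error at most $1$.*
2. *There is an absolute constant $\delta>0$ such that, for unrestricted $N_s$ and rational matrices with $\|F\|_{op}\le1$ and $0\le K\le1$, it is NP-hard to compute the minimum of (1) with error at most $\delta n$.*

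In statement 1 the entries may be exponentially large, so the relative accuracy is exponentially small. Complex entries are called rational if their real and imaginary parts are.

It is convenient to set $A=2F+K$ and $B=F$, and to write
$$I(A,B)=\min\{\mathrm{Tr}(AP_d)+\mathrm{Tr}(BP_s),\ (P_d,P_s)\in\mathcal P\}.$$
Adding a multiple of the identity to $A$ changes $I$ by a known constant. The condition $K\ge0$ is therefore no restriction.

The idea is that the closed shell, being forced to stay orthogonal to the open shell, induces an interaction within the open shell. This interaction can be prescribed. Let $H=\mathbb K^m$, let $C,X_a,Z_a$ be hermitian matrices on $H$, and consider
$$f(P)=\mathrm{Tr}(CP)+\sum_{a=1}^r\mathrm{Tr}(PX_aPZ_a).\tag{5}$$
We write $\min f$ for its minimum over the orthogonal projectors of $H$ of rank $N_s$.

The Cauchy matrix $(1/(a+b))_{1\le a,b\le r}$ is invertible. We can thus define hermitian matrices $Y_1,\dots,Y_r$ by
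$$\sum_{b=1}^r\frac{Y_b}{a+b}=\sum_{b=1}^r bX_b-Z_a,\qquad1\le a\le r.\tag{6}$$
Choose $c\ge1$ at least twice as large as all the $\|a^2X_a\|_{op}$ and $\|Y_a\|_{op}$, and put
$$W_{-a}=c+a^2X_a,\qquad W_a=c+Y_a,\qquad w=12rc .$$
These matrices are positive, and $4\sum_j\|W_j\|_{op}\le w$.

Take $n=(2r+1)m$ and $N_d=rm$. Write $\mathbb K^n$ as the sum of $H$ and of $2r$ copies $H_j$ of $H$, for $j=\pm1,\dots,\pm r$. Given $\tau>0$, let $A$ be the hermitian matrix with the following blocks: zero on $H$, $j$ times the identity on $H_j$, $(\tau W_j)^{1/2}$ between $H$ and $H_j$, and zero between different $H_j$. Finally, let $\mathcal C$ be the circle with diameter $[-r-\frac12,-\frac12]$, and set
$$\Sigma(z)=\sum_j\frac{W_j}{z(z-j)} .$$

**Lemma 4.** *Let $0<\tau\le1/(2w)$. There are a hermitian matrix $B_0$ on $H$ and a real number $e$ such that, for every orthogonal projector $P$ of $H$ of rank $N_s$,*
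$$\min_{P_d:\ (P_d,P)\in\mathcal P}\mathrm{Tr}(AP_d)+\mathrm{Tr}(B_0P)=e+\tau^2f(P)+\rho(P),\tag{7}$$
*where*
$$\rho(P)=\sum_{l\ge3}\frac{\tau^l}{l}\,\frac1{2\pi \mathrm i}\oint_{\mathcal C}\mathrm{Tr}\big[((1-P)\Sigma(z))^l\big]\,dz,\qquad|\rho(P)|\le rm(\tau w)^3.\tag{8}$$
*The minimizer $P_d$ is unique and depends analytically on $P$.*

**Lemma 5.** *Let $C,X_a,Z_a$ be rational, with operator norms at most a given number $R$, and let $\eta\in(0,1)$ be rational. One can compute in polynomial time rational hermitian matrices $A',B$ of order $(2r+1)m$ and rational numbers $e$ and $\tau>0$ such that, with $N_d=rm$,*
$$|I(A',B)-e-\tau^2\min f|\le\tau^2\eta\, m.$$
*Moreover, $1/\tau$, $\|A'\|_{op}$ and $\|B\|_{op}$ are bounded in terms of $r$, $R$ and $\eta$ only.*

Both proofs are postponed to the end of the section.

**Remark.** For $\mathbb K=\mathbb C$, every real quadratic form in $P$ is of the form (5), with $r=m^2$. Indeed, it can be written $\mathrm{Tr}((P\otimes P)T)$, where $T$ is hermitian and commutes with the flip $S$ of the two factors. Expand the hermitian matrix $TS$ as $\sum_aX_a\otimes Z_a$, and use $\mathrm{Tr}((PX\otimes PZ)S)=\mathrm{Tr}(PXPZ)$. By Lemma 5, the ground state energy of the nonlinear HF problem of [9], with any number of digits, reduces in polynomial time to a single linear problem (1). ♢

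*Proof of Theorem 2.* We begin with statement 1. Consider a graph on $m$ vertices, with adjacency matrix $(g_{ab})$ and clique number $\omega$. The Motzkin-Straus theorem [19] states that the maximum of $\sum_{a,b} g_{ab}x_ax_b$ over probability vectors $x$ is $1-1/\omega$.

Let $C=0$, let $X_a$ be the projector on the $a$-th basis vector, and let $Z_a=-\mathrm{Diag}(g_{a1},\dots,g_{am})$. For a unit vector $u$,
$$f(uu^*)=-\sum_{a,b}g_{ab}|u_a|^2|u_b|^2 .$$
Hence $\min f=1/\omega-1$ for $N_s=1$. The possible values of this number are more than $m^{-2}$ apart. Apply Lemma 5 with $\eta=1/(8m^3)$, and multiply $A'$ and $B$ by a common denominator larger than $1/(\tau^2\eta m)$. Knowing the new minimum with error at most $1$ gives $\min f$ with error at most $1/(4m^2)$. This determines $\omega$, whose computation is NP-hard.

For statement 2, we need $r$, $R$ and $\eta$ to be absolute constants. We use two known results.

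- There is $\delta_0>0$ such that it is NP-hard to compute, with error at most $\delta_0\mu$, the maximum cut of a graph with $\mu$ vertices and degrees at most three [1, 6].
- The group $SL_3(\mathbb Z)$ has Kazhdan's property (T) [4]. That is, for each finite generating set $\mathcal S$ there is $\gamma>0$ such that, in every unitary or orthogonal representation, $\sum_{g\in\mathcal S}\|g\xi-\xi\|^2\ge\gamma\|\xi\|^2$ whenever $\xi$ is orthogonal to the invariant vectors.

Take such a graph, with maximum cut $\mathrm{MC}$. Replacing it by two disjoint copies, we may assume that some maximum cut has $\mu/2$ vertices on each side.

Let $E_{ij}$ be the elementary matrices of $SL_3(\mathbb Z)$. Let $J_i$ be the diagonal matrix with entry $1$ at position $i$ and $-1$ at the other two. We take for $\mathcal S$ the nine involutions $J_i$ and $E_{ij}J_i$, which generate the group.

We next attach a representation to each vertex. Choose a prime $p$ with $2\mu+3\le p\le4\mu+6$. The group acts through $SL_3(\mathbb F_p)$ on the functions on $\mathbb F_p^3\setminus\{0\}$. Its orbits on pairs of nonzero vectors are the sets $\{(y,ty)\}$, for $t\in\mathbb F_p^*$, and the set of independent pairs. Every operator commuting with the action is thus a combination of the dilations and of the matrix with all entries equal to one.

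For a nontrivial character $\chi$ of $\mathbb F_p^*$, let $V_\chi$ be the space of functions satisfying $\varphi(ty)=\chi(t)\varphi(y)$. It is invariant and has dimension $p^2+p+1$. On $V_\chi$ the dilations are scalar and the matrix of ones vanishes. Choose non-real characters $\chi_1,\dots,\chi_\mu$, no two of them equal or conjugate. To the vertex $i$ we attach $V_{\chi_i}$ if $\mathbb K=\mathbb C$, and the real functions in $V_{\chi_i}\oplus V_{\bar\chi_i}$ if $\mathbb K=\mathbb R$.

These spaces have a common dimension $\Delta$. Their sum is $H=\mathbb K^\mu\otimes\mathbb K^\Delta$, so $m=\mu\Delta$. The generators act on $H$ by explicit unitary matrices $U_g$, which are hermitian because $g^2=1$. In both cases, the hermitian matrices commuting with all the $U_g$ are exactly the matrices $\mathrm{Diag}(x_1,\dots,x_\mu)\otimes1$ with $x_i$ real.

Let $T$ be the adjacency matrix of the graph tensored with the identity, so that $\|T\|_{op}\le3$. Take $N_s=m/2$ and
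$$f(P)=\frac\lambda2\sum_{g\in\mathcal S}\|[U_g,P]\|^2-\frac12\|[T,P]\|^2 .$$
For a projector $P$ we have $\frac12\|[X,P]\|^2=\mathrm{Tr}(X^2P)-\mathrm{Tr}(PXPX)$. Thus $f$ has the form (5) with $r=10$. The projector associated with a balanced maximum cut gives $\min f\le-\Delta\,\mathrm{MC}$.

Conversely, let $P$ be any projector, and let $\bar P=\mathrm{Diag}(x_i)\otimes1$ be its orthogonal projection on the invariant matrices. Then $0\le x_i\le1$. By convexity,
$$\tfrac12\|[T,\bar P]\|^2=\Delta\sum_{\text{edges }ij}(x_i-x_j)^2\le\Delta\,\mathrm{MC}\le\tfrac32m .$$
Set $t=\|P-\bar P\|^2$. We have $\|[T,P-\bar P]\|\le6\sqrt t$. Property (T), applied to the action by conjugation, gives $\sum_g\|[U_g,P]\|^2\ge\gamma t$. For $\lambda\gamma>36$ it follows that
$$f(P)\ge-\Delta\,\mathrm{MC}-6\sqrt{3mt}+\Big(\frac{\lambda\gamma}2-18\Big)t\ge-\Delta\,\mathrm{MC}-\frac{27m}{\lambda\gamma/2-18}.$$

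Fix a rational $\eta\le\delta_0/4$, and a constant $\lambda$ for which the last fraction is at most $\eta m$. Replace the matrices defining $f$ by rational approximations, changing $f$ by at most $\eta m$, and apply Lemma 5. An approximation of $I(A',B)$ with error $\tau^2\eta m$ then gives $\mathrm{MC}$ with error $4\eta\mu\le\delta_0\mu$.

Here $n=21m$, and $1/\tau$, $\|A'\|_{op}$, $\|B\|_{op}$ are bounded by absolute constants. A shift of $A'$ and a rescaling by absolute constants yield statement 2. ♢

*Proof of Lemma 4.* Let $Q=1-P$, acting on $H$, and let $A_P$ be the compression of $A$ to the orthogonal complement of the range of $P$ in $\mathbb K^n$. The minimum of $\mathrm{Tr}(AP_d)$ is the sum of the lowest $rm$ eigenvalues of $A_P$. The Schur complement formula gives
$$\det(z-A_P)=z^{m-N_s}\prod_j(z-j)^m\ \det\big(1-\tau Q\Sigma(z)Q\big).$$

The circle $\mathcal C$ is at distance at least $\frac12$ from every integer, so $\|\Sigma(z)\|_{op}\le w$ on $\mathcal C$. No eigenvalue therefore meets $\mathcal C$ as the coupling increases from $0$ to $\tau$. The circle encloses exactly the lowest $rm$ eigenvalues, which proves the last assertion of the lemma. By the argument principle and an integration by parts, their sum is
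$$-\frac{mr(r+1)}2+\sum_{l\ge1}\frac{\tau^l}l\,\frac1{2\pi \mathrm i}\oint_{\mathcal C}\mathrm{Tr}\big[(Q\Sigma(z))^l\big]\,dz .$$

The terms with $l\ge3$ form $\rho(P)$. Since $\mathcal C$ has radius $r/2$ and $\tau w\le\frac12$, they satisfy the bound in (8). The term $l=1$ is affine in $P$. The term $l=2$ equals
$$\frac{\tau^2}2\sum_{j,k}c_{jk}\mathrm{Tr}(QW_jQW_k),\qquad c_{jk}=\frac1{2\pi \mathrm i}\oint_{\mathcal C}\frac{dz}{z^2(z-j)(z-k)} .$$
For $1\le a,b\le r$, the residues are
$$c_{a,b}=0,\qquad c_{-a,b}=-\frac1{a^2(a+b)},\qquad c_{-a,-b}=\frac{a+b}{a^2b^2}.$$

Since $Q^2=Q$, the scalar parts $c$ of the $W_j$ only contribute terms which are affine in $P$. Replacing $Q$ by $P$ also changes the expression by an affine function. Up to such a function, the term $l=2$ is thus $\tau^2$ times
$$\sum_{a,b}\Big(\frac{a+b}2\,\mathrm{Tr}(PX_aPX_b)-\frac{\mathrm{Tr}(PX_aPY_b)}{a+b}\Big)=\sum_a\mathrm{Tr}(PX_aPZ_a),$$
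where we used (6). Write the sum of all the affine terms as $e+\mathrm{Tr}(B_1P)$, and take $B_0=\tau^2C-B_1$. ♢

*Proof of Lemma 5.* The inverse of the Cauchy matrix is computable in polynomial time. We can choose for $c$ an integer of polynomial length depending only on $r$ and $R$. Take $\tau=\eta/(3rw^3)$, so that $|\rho|\le\tau^2\eta m/3$.

The preceding proof gives $e$ and $B_0$ by explicit rational formulas, in which $B_0$ is a polynomial of degree two in $C$ and the $W_j$. We can thus compute a bound $\beta\ge\|A\|_{op}+\|B_0\|_{op}$ depending only on $r$ and $R$. Let $\Pi$ be the projector on $H^\perp$ and set
$$B=B_0+\Lambda\Pi,\qquad\Lambda=\frac{12\beta^2(2r+1)}{\tau^2\eta}.$$
Let $I_H$ be the minimum of (7) over $P$. Clearly $I(A,B)\le I_H$.

For the converse, take any state and set $t=\mathrm{Tr}(\Pi P_s)$. Then $t=\sum_i\sin^2\vartheta_i$, where the $\vartheta_i\in[0,\pi/2]$ are the principal angles between the range of $P_s$ and $H$. Rotating each principal vector into $H$ gives a unitary $U$ such that $UP_sU^*$ is a projector of $H$ and
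$$\|U-1\|^2=8\sum_i\sin^2(\vartheta_i/2)\le4t .$$
Conjugation by $U$ moves each of $P_d$ and $P_s$ by at most $4\sqrt t$ in Hilbert-Schmidt norm. Hence
$$\mathrm{Tr}(AP_d)+\mathrm{Tr}(BP_s)\ge I_H-4\beta\sqrt{nt}+\Lambda t\ge I_H-\frac{4\beta^2n}\Lambda=I_H-\frac{\tau^2\eta m}3 .$$

Finally, since $c/2\le W_j\le3c/2$, the binomial series computes the square roots in $A$ to any number of digits in polynomial time. We obtain a rational hermitian $A'$ with $\|A'-A\|_{op}\le\tau^2\eta/(3r)$. This changes the minimum by at most $\tau^2\eta m/3$. Adding the three errors completes the proof. ♢

## 6 The relaxed constraints

The ODA, like the other Relaxed Constraints Algorithms, works in the convex hull $\widetilde{\mathcal P}$ of $\mathcal P$. With a single projector, this hull is $\{0\le D\le1,\ \mathrm{Tr}\,D=N\}$. The obvious ROHF candidate is
$$D_d\ge0,\qquad D_s\ge0,\qquad D_d+D_s\le1,\qquad\mathrm{Tr}\,D_d=N_d,\qquad \mathrm{Tr}\,D_s=N_s .$$
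One could hope to make it exact by adding inequalities and variables.

A convex set is said to have a *semidefinite representation* if it can be written as
$$\{x,\quad\exists\, y\in\mathbb R^k,\ \ \mathcal M(x,y)\ge0\},$$
where $\mathcal M$ is an affine map with values in the real symmetric matrices of some finite order. This covers all finite systems of affine equations and of hermitian linear matrix inequalities.

**Theorem 3.** *If $N_s\ge1$, $N_d\ge25$ and $N_v\ge29$, then $\widetilde{\mathcal P}$ has no semidefinite representation, for $\mathbb K=\mathbb R$ or $\mathbb K=\mathbb C$.*

No complexity hypothesis is involved. We use the following form of the obstruction of [12, 23], which is proved at the end of the section.

**Lemma 6.** *Assume that $\widetilde{\mathcal P}$ has a semidefinite representation. Let $H\subset\mathbb K^n$ be a subspace, and let $\mathcal P_H$ be the set of states for which $P_s$ has its range in $H$. Let $\ell$ be an affine function which is nonnegative on $\mathcal P_H$. Then, near any point of $\mathcal P_H$, $\ell$ coincides on $\mathcal P_H$ with a finite sum of squares of real analytic functions.*

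*Proof of Theorem 3.* Requiring one basis vector to belong to a given shell defines an exposed face of $\widetilde{\mathcal P}$. This face is affinely isomorphic to the relaxed set with one orbital fewer in that shell. An exposed face inherits a semidefinite representation, so it suffices to treat $(N_d,N_s,N_v)=(25,1,29)$. These are the sizes of Lemma 4 for $m=r=5$.

Write the unit vectors of $H=\mathbb K^5$ as $u=(u_0,u')$, with $u'=(u_1,\dots,u_4)$. Define
$$\varphi(u')=|u_1|^4+|u_2u_3|^2+|u_3u_4|^2+|u_4u_2|^2-4\,\mathrm{Re}(u_1\bar u_2)\,\mathrm{Re}(u_3\bar u_4)+\varepsilon|u'|^4 .$$
The inequality of arithmetic and geometric means gives $\varphi(u')\ge\varepsilon|u'|^4$.

For $\varepsilon=0$ and real $u'$, $\varphi$ is the quartic of Choi and Lam [11], which is not a sum of squares of quadratic forms. Such sums of squares form a closed cone. We can therefore fix $\varepsilon>0$ such that the restriction of $\varphi$ to $\mathbb R^4$ lies outside this cone.

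We have $\varphi(u')=f(uu^*)$ for a function $f$ of the form (5), with $C=0$ and $r=5$. One takes for $u^*X_au$ the forms $|u_1|^2,\dots,|u_4|^2$ and $\mathrm{Re}(u_1\bar u_2)$, and for $u^*Z_au$ suitable forms in $u'$. All the $X_a$ and $Z_a$ vanish on the vector $(1,0)$. Hence $\Sigma(z)$ commutes with the maps $(u_0,u')\mapsto(u_0,\zeta u')$, for $\zeta\in\mathbb K$ and $|\zeta|=1$.

Normalize $u$ by $u_0=(1-|u'|^2)^{1/2}$, and regard $\rho(uu^*)$ as a function $\rho(u')$. By (8), it is invariant under $u'\mapsto\zeta u'$, and it is $O(\tau^3)$ for $|u'|\le1$. For small $\tau$, the series (8) converges on a fixed complex neighbourhood of the projectors, where it is still $O(\tau^3)$. Thus $\rho$ is analytic for $|u'|\le\frac12$, with derivatives up to order four bounded by $O(\tau^3)$.

The invariance removes the odd terms of its Taylor expansion and makes the quadratic term a hermitian form. Consequently, uniformly for $|u'|\le1$,
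$$\rho(u')=\rho(0)+u^*B_2u+O(\tau^3|u'|^4),$$
where $B_2=O(\tau^3)$ is a hermitian matrix acting on $u'$ only.

Consider the affine function
$$\ell(P_d,P_s)=\mathrm{Tr}(AP_d)+\mathrm{Tr}((B_0-B_2)P_s)-e-\rho(0).$$
By Lemma 4, its minimum over $P_d$, for $P_s=uu^*$, is
$$\psi(u')=\tau^2\varphi(u')+O(\tau^3|u'|^4).$$
Fix $\tau$ so small that $\psi\ge0$ and that the quartic Taylor term of $\psi$ on $\mathbb R^4$, which is $\tau^2(\varphi+O(\tau))$, is not a sum of squares. Then $\ell\ge0$ on $\mathcal P_H$.

Suppose that $\widetilde{\mathcal P}$ has a semidefinite representation. The minimizing $P_d$ depends analytically on $u'$. Lemma 6 then gives $\psi=\sum_ig_i^2$ near $0\in\mathbb R^4$, with $g_i$ real analytic. Since $\psi=O(|u'|^4)$, each $g_i$ is $O(|u'|^2)$. The quartic term of $\psi$ is thus the sum of the squares of the quadratic terms of the $g_i$, a contradiction. ♢

*Proof of Lemma 6.* We use two standard facts [7]: a semialgebraic surjection has a semialgebraic section, and a semialgebraic map on a smooth real algebraic set is analytic on a dense open subset.

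Choose a semialgebraic map $x\mapsto y(x)$ on $\mathcal P$ such that $\mathcal M(x,y(x))\ge0$. The map
$$S(x)=\mathcal M(x,y(x))^{1/2}$$
is semialgebraic, hence analytic near some point of $\mathcal P$. The orthogonal or unitary group acts transitively on $\mathcal P$, by linear maps which preserve $\widetilde{\mathcal P}$. Composing the representation with one of these maps, we may assume that $S$ is analytic near the prescribed point.

Let $\Pi$ be the projector on $H^\perp$. Let $\mathcal Y$ be the set of the pairs $(x,y)$, with $x=(D_d,D_s)$, such that $\mathcal M(x,y)\ge0$ and $\mathrm{Tr}(\Pi D_s)=0$. Its projection on $x$ is the convex hull of $\mathcal P_H$, so $\ell\ge0$ on $\mathcal Y$.

Let $\mathcal R$ be the range of $\mathcal M$ at a relative interior point of $\mathcal Y$. On the affine hull of $\mathcal Y$, all the matrices $\mathcal M(x,y)$ have their range in $\mathcal R$. Within this affine hull, $\mathcal Y$ is defined by the positivity of their restriction to $\mathcal R$, and this inequality is strictly feasible. Semidefinite duality then provides a matrix $Z\ge0$ and a number $c_0\ge0$ such that
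$$\ell(x)=\mathrm{Tr}(Z\mathcal M(x,y))+c_0\qquad\text{on }\mathcal Y .$$
For $x\in\mathcal P_H$ this reads $\ell(x)=\|Z^{1/2}S(x)\|^2+c_0$, which is the required sum of squares. ♢
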